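# Maximal transcendence of Hamiltonian encoding and exact Clifford statistics in quantum reservoir computing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xia, Cao, Qiu and Li proved that the update matrix of a Hamiltonian-encoded quantum reservoir is a transcendental function of the input. We determine how transcendental it is, and how much of this a measurement sees. Our measure is the differential order of an output. For one input, this is the least order of an algebraic differential equation that the output satisfies, and transcendence means that it is at least one. We give a spectral formula for the largest order that a reservoir attains. On $N$ qubits it is at most $4^N-2$ per input. Our main theorem shows that, for every non-trivial drive, a generic dissipative Ising reservoir on any connected graph attains this maximum, simultaneously for every non-trivial observable, every initial state and every number of steps. An arbitrarily small Ising perturbation gives any reservoir the same property. Exact classical emulation then needs $4^N-2$ transcendental activations per step, and all $4^N-1$ Pauli features are algebraically independent functions of a single input. For qubit resetting, we replace the asymptotic constants $3/4$ and $3$ for random Clifford reservoirs by exact formulas at every size.

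## I. Introduction

### A. Input Encoding in Quantum Reservoir Computing

Quantum reservoir computing (QRC) feeds a time series into a fixed quantum system and trains only a readout of its observables. Two input mechanisms are common. Qubit resetting overwrites part of the register at each step [2]. Hamiltonian encoding lets the input set the strength of a field in an open system [3]. Disordered Ising networks are a standard choice of reservoir [2–4].

Xia, Cao, Qiu and Li [1] compared these mechanisms. They showed that resetting produces outputs of bounded degree in each input, whereas the update matrix of Hamiltonian encoding is transcendental whenever the drive is not a multiple of the identity. They also found that a large random Clifford reservoir has the echo state property (ESP) with probability $3/4$, and then retains at most three Pauli components on average.

### B. The Theoretical Gap: Transcendence, Measurement, and Non-Commutativity

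The transcendence theorem [1, Theorem 3] leaves two questions open. It concerns the whole update matrix, so a given observable may still respond trivially. It also holds for a single rotating qubit with response $\cos u$, so it does not detect system size, interactions or non-commutativity.

Other descriptions of expressivity concern linear spans of features. Gate encodings give finite Fourier series [5], and coherent Hamiltonian encodings give band-limited responses [6]. Recently, Weiszmüller et al. showed that interactions commuting with the drive add no frequencies [7]. Jeanfavre, Marković and Haack computed information processing capacities from Lyapunov equations [8]. Kim, Bang and Kim studied which Volterra directions a measurement resolves [9]. To our knowledge, the number of algebraically independent nonlinearities of an interacting open reservoir has not been determined.

### C. Summary of Main Results

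*1. Exact statistics of Clifford reservoirs.—* With $m$ reset qubits, the ESP probability is $(1-4^{-m})/(1-4^{-N})$. For $m=1$ we find the law of the memory depth and the exact mean $3-2^{1-N}$ of the number of surviving components (Theorem 1).

*2. Maximal transcendence of Hamiltonian encoding.—* This is the principal result. The theorem of [1] amounts to saying that some one-step output has differential order at least $1$. We compute the largest order for every reservoir (Theorem 2). For generic dissipative Ising reservoirs, we prove that every non-trivial $T$-step output has order exactly $T(4^N-2)$, which no $N$-qubit reservoir exceeds (Theorem 3).

*3. A quantitative role for non-commutativity.—* For the drive $\sum_iX_i$, commuting generators give order at most $1$ and temporal separation rank at most $2N+1$. Generic Ising generators give $4^N-2$ and $4^N$. We also obtain algebraic independence of the measured features and the sharp decay rate of their Taylor coefficients (Theorem 4).

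## II. Qubit Resetting Without Magic at Finite Size

### A. The Qubit-Resetting Architecture

Let $1\le m<N$. A reset reservoir evolves by

$$\rho_k=U\big(\rho_{\rm in}(u_k)\otimes\operatorname{Tr}_{\rm in}\rho_{k-1}\big)U^\dagger,\qquad \rho_{\rm in}(u)=\Big[\tfrac12(I+uZ)\Big]^{\otimes m}.$$

Following [1], it has the ESP if, for almost every input history in $[0,1]^{\mathbb Z_{\le0}}$, the dependence of $\rho_0$ on the initial state vanishes as the starting time tends to $-\infty$.

### B. Exact Statistics under Clifford Dynamics

**Theorem 1 (Clifford Reservoirs of Every Size).** *Let $U$ be uniform on the $N$-qubit Clifford group.*

*(a) The ESP holds with probability $(1-4^{-m})/(1-4^{-N})$.*

*(b) Let $m=1$. Under the ESP, the limiting state is*

$$\rho_0=2^{-N}\prod_{j=1}^{D}(I\pm u_{1-j}P_j),$$

*where $P_1,\dots,P_D$ are independent commuting Pauli strings and $1\le D\le N$. Moreover,*

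$$\Pr[D>l\mid{\rm ESP}]=4^{-l}\qquad(0\le l<N).$$

*For nonzero inputs, the number of nonzero Pauli components of $\rho_0$ has conditional mean $3-2^{1-N}$.*

*Proof.* We apply inclusion–exclusion to the invariant subspaces that avoid the reset qubits. All contributions of dimension at least two cancel. Appendix A gives the details. ∎

Taking $m=1$ and $N\to\infty$ recovers [1, Theorem 1]. Our proof does not use the Poisson and branching-process models of that derivation.

## III. Reaching the Ceiling: QRC with Hamiltonian Encoding

### A. The Hamiltonian Encoding Architecture and Its Differential Order

Let $\mathbf L_0$ be a Lindbladian on $N\ge1$ qubits. Let $H_1$ be Hermitian and *non-scalar*, that is, not a multiple of $I$. For $\Delta t>0$ set

$$\mathbf L_1=-i[H_1,\cdot\,],\qquad \mathbf L(u)=\mathbf L_0+u\mathbf L_1,\qquad \mathcal E(u)=e^{\Delta t\,\mathbf L(u)}.$$

An observable $O$ and a state $\rho$ define the *output*

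$$y(\mathbf u)=\operatorname{Tr}\big[O\,\mathcal E(u_T)\cdots\mathcal E(u_1)\rho\big],\tag{1}$$

an entire function of $\mathbf u=(u_1,\dots,u_T)$. The state $\rho$ may be the one left by any earlier input history.

**Definition 1 (Differential Order).** The order $\operatorname{ord}y$ is the transcendence degree over $\mathbb C(\mathbf u)$ of the field generated by $y$ and all its partial derivatives.

This is a standard invariant of differential algebra [10]. For $T=1$, it is the least $r$ such that $F(u,y,y',\dots,y^{(r)})=0$ for some nonzero polynomial $F$. Order zero means that $y$ is algebraic, as every $T$-step output of a reset reservoir is.

The order also has a computational meaning. An *activation* is a holomorphic function $\phi$ whose derivative is algebraic over $\mathbb C(x,\phi(x))$. Examples are $\exp$, $\log$, $\sin$ and $\tanh$. An *exact program* for $y$ is a finite sequence of holomorphic functions on a connected open set of inputs, ending in $y$. Each function is either algebraic over the field generated by the inputs and the earlier functions, or an activation applied to an earlier function. Differential equations have been used to constrain neural networks before; see [11].

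Put $n=4^N-1$. Let $\chi(\lambda,u)$ be the characteristic polynomial of $\mathbf L(u)$ on traceless matrices, with local roots $\lambda_1(u),\dots,\lambda_n(u)$. Define

$$\kappa=\dim_{\mathbb Q}\operatorname{span}_{\mathbb Q}\{\lambda_j'\},\qquad \beta=\dim_{\mathbb Q}\operatorname{span}_{\mathbb Q}\{E-E':E,E'\in\operatorname{spec}H_1\}.$$

**Theorem 2 (Order of Hamiltonian Encoding).** *Every such reservoir has the following properties.*

*(a) Each nonconstant output satisfies $1\le\operatorname{ord}y\le T\kappa$. For $T=1$, almost every pair $(O,\rho)$ gives $\operatorname{ord}y=\kappa$.*

*(b) We have $1\le\beta\le\kappa\le4^N-2$. If $[\mathbf L_0,\mathbf L_1]=0$, then $\kappa=\beta$. Without dissipation, $\kappa\le2^N-1$. If both generators are sums of single-qubit generators, then $\kappa\le2N$.*

*(c) The least number of activations in an exact program for $y$ equals $\operatorname{ord}y$.*

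*Proof.* An output is a sum of exponentials of algebraic functions, with algebraic coefficients. Differentiation separates the terms, and the order is the rational rank of the exponents modulo constants. See Appendix B. ∎

The inequality $\kappa\ge1$ recovers [1, Theorem 3].

### B. Maximal Expressivity of Hamiltonian Encoding

Fix a connected graph $\Gamma$ on the qubits. For $\theta=((J_{ij}),(h_i),b,\gamma)$, define

$$\mathbf L_\theta=-i[H_\theta,\cdot\,]+\gamma\sum_i\mathcal D[\sigma_i^-],\qquad H_\theta=\frac12\Big(\sum_{\{i,j\}\in\Gamma}J_{ij}X_iX_j+\sum_ih_iZ_i+b\sum_iX_i\Big).$$

Here $\sigma^-=(X-iY)/2$ and $\mathcal D[A]\rho=A\rho A^\dagger-\frac12\{A^\dagger A,\rho\}$. This is the dissipative Ising model of [1, 3], with site-dependent fields as in [4].

**Theorem 3 (Maximal Transcendence).** *Let $H_1$ be any non-scalar drive and $\mathbf L_*$ any Lindbladian, possibly zero. There is a proper algebraic set $\mathcal Z$ of parameters such that, for every real $\theta\notin\mathcal Z$ with $\gamma>0$, the reservoir with $\mathbf L_0=\mathbf L_*+\mathbf L_\theta$ satisfies*

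$$\operatorname{ord}y=T\,(4^N-2)$$

*for all $\Delta t>0$, all $T\ge1$, all states $\rho$ and all non-scalar observables $O$.*

*If $\mathbf L_*=0$, the exceptional set remains proper when $\gamma>0$ is prescribed. If also $H_1=\sum_iX_i$, then $b$ may be prescribed too.*

*Proof.* Appendix C shows that continuation in the Ising parameters realizes every even permutation of the nonzero Liouvillian eigenvalues. Appendix D transfers this to continuation in the input alone. The constant trace is then the only rational relation among the eigenvalues modulo constants. The same symmetry shows that an observable which misses one nonzero eigenmode misses them all, and so is scalar. ∎

The set $\mathcal Z$ has measure zero and is nowhere dense. Thus $\theta$ can be drawn from any density, or taken arbitrarily small. The conclusion is compatible with the ESP: a depolarizing term in $\mathbf L_*$ makes every step a strict contraction of trace distance, uniformly in the input.

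By Theorem 2(c), a $\tanh$ echo state network that reproduces even the single output $\langle Z_1\rangle$ exactly, on an open set of inputs, needs at least $4^N-2$ neurons.

### C. Quantifying the Expressive Hierarchy

Let $\Omega=\Delta t\,(\max\operatorname{spec}H_1-\min\operatorname{spec}H_1)$.

**Theorem 4 (Features of a Maximal Reservoir).** *For each reservoir in Theorem 3, every state $\rho$ and every non-scalar observable $O$, the following hold.*

*(a) The $4^N-1$ functions $\operatorname{Tr}[P\,\mathcal E(u)\rho]$, with $P\ne I$ a Pauli string, are algebraically independent over $\mathbb C$.*

*(b) For $V\le4^N-2$, the time-multiplexed features $\operatorname{Tr}[O\,e^{v\Delta t\mathbf L(u)/V}\rho]$, $1\le v\le V$, are algebraically independent over $\mathbb C(u)$.*

*(c) For $1\le t<T$, the least number of terms in a decomposition $y=\sum_af_a(u_1,\dots,u_t)\,g_a(u_{t+1},\dots,u_T)$ is $4^N$.*

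*(d) For $T=1$, the coefficients of $y=\sum_ka_ku^k$ satisfy $|a_k|\le\|O\|\Omega^k/k!$ and $\limsup_k(k!\,|a_k|)^{1/k}=\Omega$.*

*Proof.* See Appendix E. ∎

By (a), polynomial readouts of degree at most $q$ span $\binom{4^N-1+q}{q}$ dimensions when only the latest input varies. Resetting $m$ qubits gives at most $mq+1$. If $H_1=\sum_iX_i$ and the generators commute, each output is a trigonometric polynomial of degree at most $N$ in $2\Delta t\sum_tu_t$. The corresponding dimension is then at most $2Nq+1$, and the separation rank in (c) is at most $2N+1$.

## IV. Discussion and Conclusion

Differential order separates architectures that transcendence alone cannot. Per input, it is zero for resetting and at most one for a commuting collective drive. It is at most $2N$ without interactions and at most $2^N-1$ without dissipation. Generic local interactions and damping together reach the maximum $4^N-2$, and every non-trivial observable detects this.

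These statements concern exact representation. They give no lower bound on approximate simulation and no guarantee at a finite number of shots. Indeed, Theorem 4(d) shows that degree $O(\Omega+\log(1/\epsilon))$ suffices to approximate a one-step output on $[0,1]$ within $\epsilon\|O\|$. We have also not described $\mathcal Z$ explicitly. In particular, Theorem 3 does not settle the case of exactly equal fields $h_i$ simulated in [1].

## Appendix A: Proof of Theorem 1: Clifford Reservoirs of Every Size

Label Pauli strings by $v\in\mathbb F_2^{2N}$, so that $UP_vU^\dagger=\pm P_{Sv}$ with $S$ uniform in $\mathrm{Sp}(2N,2)$. Let $W$ be the subspace of strings that are trivial on the reset qubits. We use Witt's theorem: every form-preserving linear bijection between subspaces extends to a symplectic map.

### 1. The ESP Criterion

The ESP holds exactly when $W$ contains no nonzero $S$-invariant subspace. This restates the orbit criterion of [1] (see also [12]), and we include the argument.

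Write $S^{-1}v=e+w$, with $w\in W$ and $e$ supported on the reset qubits. One Heisenberg step sends $P_v$ to $\pm\operatorname{Tr}[\rho_{\rm in}(u)P_e]P_w$. The trace is $1$ if $e=0$. Otherwise it is $0$ or a positive power of $u$. The sequence of strings does not depend on the inputs.

If there is no such subspace, this sequence reaches the identity or has $e\ne0$ infinitely often. In both cases the dependence on the initial state vanishes almost surely. Conversely, let $v\ne0$ lie in an invariant subspace of $W$. The initial states $2^{-N}(I\pm P_v)$ give values of $\langle P_v\rangle$ differing by $2$ after every multiple of the order of $S$.

### 2. Cancellation over Invariant Subspaces

**Lemma 1.** *Let $S$ be a random symplectic map. Suppose that, for each $A\subseteq W$ with $\Pr[SA=A]>0$, the restriction $S|_A$ conditioned on $SA=A$ is uniform on the isometry group of $A$. Then*

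$$\Pr[{\rm ESP}]=1-\mathbb E\,\#\{v\in W\setminus\{0\}:Sv=v\}.$$

*Proof.* The indicator of the ESP equals $\sum(-1)^l$, summed over chains $0=A_0\subsetneq\dots\subsetneq A_l\subseteq W$ of invariant subspaces, with $l\ge0$. Indeed, if the largest invariant subspace of $W$ is nonzero, adding or removing it pairs chains of opposite sign. (For fixed $A_l$, the sum is a Steinberg character up to sign [13].)

Fix $A_l=A$, of dimension $k\ge1$, and condition on $SA=A$. By Burnside's lemma, the expected contribution is

$$s(A)=\sum_l(-1)^l\,\#\{\text{isometry orbits of chains of length }l\text{ ending in }A\}.$$

Every chain has an adapted basis $a_1,\dots,a_k$ in which the form is a partial matching: $\langle a_i,a_j\rangle=1$ exactly for matched pairs. To see this, start from any adapted basis. If $a_1$ is in the radical, leave it unmatched. Otherwise match it with the first $a_j$ such that $\langle a_1,a_j\rangle=1$, and replace each other $a_i$ by $a_i+\langle a_i,a_j\rangle a_1+\langle a_i,a_1\rangle a_j$. The basis stays adapted. Repeat on the remaining vectors.

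The chain divides the basis into blocks. The ranks of the form on the products $A_i\times A_j$ determine the numbers of matched pairs within and between blocks. These numbers in turn determine the orbit. So fix one matching of $\{1,\dots,k\}$ with the rank of $A$, and let $H$ be its stabilizer in the symmetric group. Isometry orbits of chains correspond to $H$-orbits of ordered set partitions of $\{1,\dots,k\}$.

The ordered partitions fixed by $\pi$ are the ordered partitions of its $c(\pi)$ cycles, and their signed count is $(-1)^{c(\pi)}$. Hence

$$s(A)=\frac{(-1)^k}{|H|}\sum_{\pi\in H}\operatorname{sgn}\pi.$$

This is $-1$ for $k=1$. For $k\ge2$ it vanishes, because $H$ contains a transposition. ∎

Witt's theorem gives the hypothesis for uniform $S$. Each nonzero vector is fixed with probability $1/(4^N-1)$. Thus $\Pr[{\rm ESP}]=1-(4^{N-m}-1)/(4^N-1)$, proving (a).

### 3. The Memory Depth

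Let $m=1$, let $v_0$ label $Z_1$, and put $v_j=S^jv_0$ and $D=\min\{j\ge1:v_j\notin W\}$.

Suppose $D>l$. Since $v_0\perp W$, the vectors $v_0,\dots,v_l$ are orthogonal to each other and to every invariant $A\subseteq W$. No non-trivial combination of them lies in such an $A$. Indeed, applying $S^{-j}$, where $j$ is the lowest index present, would give a vector in $v_0+W$. Taking $A=0$ shows that they are independent.

Start from the maximally mixed state. Each step appends a factor $I+uZ_1$ and applies $U$. Once $P_{v_D}$ appears, the next partial trace removes exactly the terms containing it. This gives the stated product, with $P_j=P_{v_j}$.

The number of independent isotropic $l$-tuples in $\mathbb F_2^{2N}$ is $I_l(N)=\prod_{i<l}2^i(4^{N-i}-1)$. By Witt's theorem, each such tuple in $W$ occurs as $(v_1,\dots,v_l)$ with probability $1/I_l(N)$. Therefore

$$\Pr[D>l]=\frac{I_l(N-1)}{I_l(N)}=\frac{4^{N-l}-1}{4^N-1}\qquad(0\le l\le N).$$

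Condition on one such tuple, with $l<N$, and let $B$ be its span. Every isometry of a possible invariant subspace $A\subseteq W$ extends to a symplectic map $g$ fixing $v_0,\dots,v_l$. The substitution $S\mapsto Sg$ preserves the conditioning, so Lemma 1 applies.

A nonzero fixed vector in $W$ must lie in $(W\cap B^\perp)\setminus B$, which has $2^l(4^{N-1-l}-1)$ elements. The image of each candidate is uniform on $B^\perp\setminus B$, which has $2^l(4^{N-l}-1)$ elements. Hence

$$\Pr[{\rm ESP},\,D>l]=\frac{4^{N-l}-4^{N-1-l}}{4^N-1}=4^{-l}\Pr[{\rm ESP}].$$

Finally, $\mathbb E[2^D\mid{\rm ESP}]=1+\sum_{l<N}2^l4^{-l}=3-2^{1-N}$. ∎

## Appendix B: Proof of Theorem 2: Order of Hamiltonian Encoding

Set $\lambda_0=0$. Choose a disc $\mathcal U$ on which $\lambda_0,\dots,\lambda_n$ are holomorphic, and any two are identical or nowhere equal. Let $\mathbb K$ be the field of meromorphic functions on $\mathcal U^T$ that are algebraic over $\mathbb C(\mathbf u)$. It is closed under differentiation.

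### 1. Exponential Sums

The independence statement below is a classical special case of Ax's theorem [14].

**Lemma 2.** *Let $\Lambda_1,\dots,\Lambda_p\in\mathbb K$ be holomorphic and distinct modulo constants. Then the $e^{\Lambda_a}$ are linearly independent over $\mathbb K$. The transcendence degree of $\mathbb K(e^{\Lambda_1},\dots,e^{\Lambda_p})$ over $\mathbb K$ is the rational rank $r$ of the $\Lambda_a$ modulo constants. If $y=\sum_ac_ae^{\Lambda_a}$ with all $c_a\in\mathbb K\setminus\{0\}$, then $\operatorname{ord}y=r$.*

*Proof.* If $\Lambda$ and $g=e^\Lambda$ both lie in $\mathbb K$, then $\Lambda$ is constant. Otherwise, restrict to a generic line and view both as meromorphic functions on a compact Riemann surface. There $d\Lambda$ has a pole of order at least two, whereas $dg/g$ has only simple poles.

On $\mathbb K^p$ define $(\nabla_tc)_a=\partial_tc_a+c_a\partial_t\Lambda_a$. We claim that a subspace stable under all $\nabla_t$ is spanned by coordinate vectors. Take a nonzero vector $c$ of minimal support in it, normalized so that $c_a=1$. The vector $\nabla_tc-(\partial_t\Lambda_a)c$ has smaller support, so it vanishes. Thus each $c_be^{\Lambda_b-\Lambda_a}$ is constant, which forces $c_b=0$ for $b\ne a$. Vectors of minimal support span any subspace, so the claim follows.

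Applied to the kernel of $c\mapsto\sum_ac_ae^{\Lambda_a}$, the claim gives linear independence. Applied to the $\mathbb K$-span of the derivatives of $y$, it shows that this span contains every $e^{\Lambda_a}$.

Finally, choose a rational basis modulo constants among the $\Lambda_a$. Distinct monomials in its exponentials are linearly independent, by the first statement. The remaining exponentials are algebraic over these. ∎

### 2. Parts (a) and (b)

Jordan decomposition in one variable gives

$$\mathcal E(u)=\sum_aA_a(u)e^{\Delta t\lambda_a(u)},$$

where $a$ runs over the eigenvalue classes modulo constants and the matrices $A_a$ are nonzero and algebraic. Substituting in (1) and applying Lemma 2 gives $\operatorname{ord}y\le T\kappa$. For almost every $(O,\rho)$, no function $\operatorname{Tr}[OA_a\rho]$ vanishes identically, so equality holds for $T=1$.

If $\operatorname{ord}y=0$, then $y$ is algebraic and entire on each generic real coordinate line, once that line is complexified. It is therefore a polynomial there. Since $|y|\le\|O\|$ for real inputs, this polynomial is constant. All partial derivatives of $y$ thus vanish, proving (a).

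The trace of $\mathbf L_1$ is zero, so $\sum_j\lambda_j$ is constant and $\kappa\le n-1$. After continuation to large $u$, the ratios $\lambda_j(u)/u$ tend to the eigenvalues $-i(E-E')$ of $\mathbf L_1$. Each rational relation modulo constants passes to these limits, so $\kappa\ge\beta\ge1$.

Commuting generators are simultaneously triangular. Their eigenvalues are then affine in $u$, so $\kappa=\beta$. Without dissipation, the $\lambda_j$ are differences of $2^N$ functions. For independent qubits they are sums of single-qubit eigenvalues, and each qubit contributes rank at most two. This proves (b).

### 3. Part (c)

Given a program $g_1,g_2,\dots$, let $F_l$ be the field of meromorphic functions algebraic over $\mathbb C(\mathbf u,g_1,\dots,g_l)$. An algebraic step leaves this field unchanged. A step $g_l=\phi(g_k)$ raises its transcendence degree by at most one, and $\partial_tg_l=\phi'(g_k)\partial_tg_k$. By induction, every $F_l$ is closed under differentiation. A program with $s$ activations therefore has $\operatorname{ord}y\le s$.

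Conversely, Lemma 2 shows that $y$ is algebraic over the inputs and $\operatorname{ord}y$ exponentials of algebraic functions. ∎

## Appendix C: Monodromy of the Dissipative Ising Spectrum

**Lemma 3.** *For $\gamma=2$, the characteristic polynomial of $\mathbf L_\theta$ on traceless matrices has distinct roots over $\mathbb C(J,h,b)$, and its Galois group $G$ contains $\mathrm{Alt}(n)$.*

We use three standard facts.

**(M)** For a monic polynomial depending polynomially on complex parameters, the Galois group is the group of root permutations along loops avoiding the discriminant [15]. Restriction to an affine subspace not contained in the discriminant gives a subgroup. A loop based off the discriminant can be moved off it entirely by an arbitrarily small perturbation.

**(J)** In a permutation group, join two points if some 3-cycle of the group moves both. The group permutes the connected components and contains the alternating group on each. Also, if the supports of two permutations meet in exactly one point, their commutator is a 3-cycle.

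**(I)** The polynomial $A(x)t^2+B(x)$ is irreducible if $A$ has degree one and does not divide $B$. Indeed, it is primitive in $t$, and $-B/A$ is not a square.

We compute with the Heisenberg generator, which has the same characteristic polynomial.

### 1. Uncoupled Qubits

On one qubit the generator acts by $I\mapsto0$ and

$$X\mapsto-X-hY,\qquad Y\mapsto hX-Y-bZ,\qquad Z\mapsto bY-2Z-2I.\tag{2}$$

Its eigenvalues are $\mu_0=0$ and the roots $\mu_1,\mu_2,\mu_3$ of

$$p_h(\lambda)=(w^2+h^2)(w+1)+b^2w,\qquad w=\lambda+1.$$

Fix $0<b<1/2$. By (I), this cubic is irreducible over $\mathbb C(h)$. It has three distinct real roots at $h=0$, and a non-real pair for large real $h$. Its discriminant changes sign and so is not a square. Loops in $h$ therefore realize all of $S_3$.

No difference $\mu_a-\mu_{a'}$ with $a\ne a'$ is constant. If one index is zero, this follows from irreducibility. Otherwise a transposition would force the constant to vanish.

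Consequently, for $J=0$ and generic $(h_i)$, the $4^N$ eigenvalues $\sum_i\mu_{a_i}(h_i)$ are distinct. We take such a point as base point and label the eigenvalues by $\Sigma^N$, where $\Sigma=\{0,1,2,3\}$. The group $G$ fixes $0^N$ and contains $S_3^N$. This settles $N=1$.

### 2. Two Qubits: The Spectrum at $b=0$

Let $N=2$, $b=0$ and $x=\lambda+2$. The generator preserves the span of the Pauli strings commuting with $Z_1Z_2$, and the span of those anticommuting with it. Call these the even and odd sectors.

The even sector is block triangular, with blocks $\{I\}$, $\{ZI,IZ,XX,XY,YX,YY\}$ and $\{ZZ\}$. Dissipation acts on the diagonal blocks as $0$, $-2$ and $-4$. On the two eigenspaces of $Z_1Z_2$, the Hamiltonian has level splittings $\sqrt{(h_1\pm h_2)^2+J^2}$. The even characteristic polynomial is thus

$$(x^2-4)\,x^2\,\big(x^2+(h_1+h_2)^2+J^2\big)\big(x^2+(h_1-h_2)^2+J^2\big).\tag{3}$$

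We need the odd sector explicitly only for $h_1=h$, $h_2=0$. There the generator plus $2$ acts by

$$\begin{aligned}
IX&\mapsto IX,& IY&\mapsto IY-J\,XZ,\\
XI&\mapsto XI-h\,YI,& XZ&\mapsto-XZ+J\,IY-h\,YZ-2\,XI,\\
YI&\mapsto YI+h\,XI-J\,ZX,& YZ&\mapsto-YZ+h\,XZ-2\,YI,\\
ZX&\mapsto-ZX+J\,YI-2\,IX,\quad& ZY&\mapsto-ZY-2\,IY.
\end{aligned}$$

This is block triangular, with blocks $\{IX\}$, $\{XI,YI,ZX\}$, $\{IY,XZ,YZ\}$ and $\{ZY\}$. Its characteristic polynomial is $(x^2-1)q_-q_+$, where

$$q_\pm=\big((x\pm1)^2+h^2\big)(x\mp1)+J^2(x\pm1).$$

At $J=ih$ we get $q_\pm=(x\pm1)^2(x\mp1)\mp2h^2$. For large $h$, their roots are asymptotic to the six sixth roots of $4h^4$, so all eight odd roots are distinct. The odd discriminant therefore does not vanish identically on the plane $J=i(h_1+h_2)$.

### 3. Two Qubits: The Alternating Group

Choose generic real $h_1,h_2$. At $b=0$, give the single-site eigenvalues $0,-1+ih,-1-ih,-2$ the labels $0,1,2,3$. At $J=0$, the only repeated eigenvalue is $x=0$, with labels $03$ and $30$. By (3) it stays double. For all but finitely many $J$, the other fourteen eigenvalues are simple and nonzero in the variable $x$.

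Take a loop from $J=0$ that avoids this finite set, circles $J_*=i(h_1+h_2)$ closely, and returns along the same path. The odd roots are simple at $J_*$ and hence holomorphic nearby. By (3), the loop exchanges $11$ and $22$ and fixes the other twelve simple eigenvalues.

Move the base point slightly so that $J=0$, $b>0$ and the spectrum is simple. Perturb the loop off the discriminant. The fourteen simple eigenvalues are permuted as before, so $G$ contains

$$\tau=(11\ \,22)\quad\text{or}\quad\tau=(11\ \,22)(03\ \,30).$$

Conjugating by the exchange $2\leftrightarrow3$ on both sites gives $(11\ \,33)$ or $(11\ \,33)(02\ \,20)$. Its commutator with $\tau$ is a 3-cycle on $\{11,22,33\}$.

The $S_3^2$-conjugates of this cycle connect all nine points of $\{1,2,3\}^2$. Let $C$ be their component in (J). It contains more than half of the fifteen nonzero labels, so it is $G$-invariant.

Suppose $10\notin C$. The nonzero labels outside $C$ define a monic factor $F\in\mathbb C[J,h_1,h_2,b][\lambda]$ of the characteristic polynomial. On $J=0$ it equals $p_{h_1}$ or $p_{h_1}p_{h_2}$. Set $b=h_2=0$ and $h_1=1$. At $J=0$, the factor $F$ vanishes at $\lambda=-1+i$ but not at $\lambda=-3$, whereas $q_-$ vanishes at both.

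By (I), $q_-$ is irreducible in $\mathbb C[x,J]$, so it divides $F$ or the complementary factor. The root $-3$ excludes the first possibility. The second would make $-1+i$ a repeated eigenvalue at $J=0$, which it is not. Hence $10\in C$, and likewise $01\in C$. By $S_3^2$-invariance, $C$ contains every nonzero label. Thus $G\supseteq\mathrm{Alt}(15)$.

### 4. Connected Graphs

The last step generates a large alternating group from local permutations, in the spirit of [16]. For a set $S$ of sites, let $\mathrm{Alt}_S$ be the alternating group on $\Sigma^S\setminus\{0\}$, acting trivially on the other coordinates.

For an edge $e$, set all other couplings to zero. Any two-site loop extends to this subfamily and can be perturbed off its discriminant. It acts on the sites of $e$ as before. Because $b$ is shared, it may also act on other sites by elements of $S_3$, but loops in their own fields undo this. Hence $\mathrm{Alt}_e\subseteq G$.

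Suppose $\mathrm{Alt}_S\subseteq G$ with $|S|\ge2$. Let $e=\{j,k\}$ be an edge with $j\in S$ and $k\notin S$, and let $G_1$ be generated by $\mathrm{Alt}_S$ and $\mathrm{Alt}_e$.

Identify $\Sigma$ with $\mathbb F_2^2$. The groups $\mathrm{GL}(2|S|,2)$ and $\mathrm{GL}(4,2)$ are perfect, so they lie in $\mathrm{Alt}_S$ and $\mathrm{Alt}_e$. Commutators of elementary matrices through a bit at site $j$ give all remaining elementary matrices. Thus $G_1$ contains $\mathrm{GL}(2|S|+2,2)$, which is doubly transitive on nonzero vectors.

Choose a 3-cycle in $\mathrm{Alt}_S$ whose points have $j$-coordinates $1,2,2$, and one in $\mathrm{Alt}_e$ whose points have $j$-coordinates $1,3,3$. On $\Sigma^{S\cup\{k\}}$ their supports meet in exactly one point. So $G_1$ contains a 3-cycle of this set. Double transitivity and (J) give $G_1\supseteq\mathrm{Alt}_{S\cup\{k\}}$. Induction over the connected graph proves Lemma 3. ∎

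## Appendix D: Proof of Theorem 3: Maximal Transcendence

Call a pair $(\mathbf L_0,\mathbf L_1)$ *full* if it satisfies the following conditions.

- **(F1)** The polynomial $\chi$ has distinct roots, and its Galois group over $\mathbb C(u)$ contains $\mathrm{Alt}(n)$.
- **(F2)** $\ker\mathbf L_0\cap\ker\mathbf L_1=0$.

We show that generic parameters give a full pair, and that fullness implies maximal order.

### 1. From the Couplings to the Input

Consider $s\mathbf L_*+\mathbf L_\theta+u\mathbf L_1$. Restrict to $s=u=0$ and $\gamma=2$. Lemma 3 and (M) show that the Galois group over $\mathbb C(s,\theta,u)$ contains $\mathrm{Alt}(n)$. Dividing $\lambda,\theta,u$ by $s$ shows that the group $G$ for $s=1$, over $k(u)$ with $k=\mathbb C(\theta)$, is the same.

The group $G'$ over $\bar k(u)$ is normal in $G$. Suppose it is trivial. By integrality, all $\lambda_j$ lie in $\bar k[u]$. They are affine in $u$, because $\chi$ has total degree $n$ in $(\lambda,u)$. Their slopes are the eigenvalues of $\mathbf L_1$ on traceless matrices, and so lie in $\mathbb C$. The $\lambda_j$ are conjugate over $k(u)$, so the slopes are equal. Their sum is zero, so all vanish. Since $\mathbf L_1$ is skew-Hermitian, it is zero, contrary to the assumption on $H_1$.

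As $n=3$ or $n\ge15$, the non-trivial normal subgroup $G'$ contains $\mathrm{Alt}(n)$.

To specialize $\theta$, we use the Bertini–Noether theorem [17]. It states that, for an absolutely irreducible polynomial over an integral domain $A$, there is a nonzero $c\in A$ such that every homomorphism $A\to\mathbb C$ not annihilating $c$ preserves absolute irreducibility.

Choose an integer combination $\xi$ of the $\lambda_j$ that generates the splitting field over $\bar k(u)$. Its minimal polynomial $R\in\bar k[x,u]$ is monic of degree $|G'|$ in $x$. Let $A$ be the $\mathbb C[\theta]$-algebra generated by its coefficients. Outside a proper algebraic set, evaluation at $\theta$ extends to $A[1/c]$, and the discriminant of $\chi$ stays nonzero. By integrality, evaluation extends further to $A[u,\lambda_1,\dots,\lambda_n]\to\overline{\mathbb C(u)}$. The specialized splitting field contains a root of the specialized $R$, which is irreducible. Its degree is therefore at least $n!/2$, which gives (F1).

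### 2. No Common Stationary Vector

First take $s=0$, $J=0$, $\gamma=2$, a real $b\ne0$ and real $h_i$. The Bloch matrix in (2) has negative definite symmetric part. Hence $\ker\mathbf L_\theta$ is spanned by $\bigotimes_i\varrho(h_i)$, where $\varrho(h)$ has Bloch vector

$$\frac{2\,(-bh,\ b,\ -1-h^2)}{2+2h^2+b^2}.$$

This vector has length less than one, so $\varrho(h)$ is positive definite.

Suppose $H_1$ commutes with all these product states. Its commutant is a $*$-algebra and contains $\varrho(1)\varrho(0)^{-1}$ on each single site. This matrix has positive eigenvalues. It is not Hermitian, because the two Bloch vectors are not parallel. It is therefore not normal, and it generates all $2\times2$ matrices as a unital $*$-algebra. This would make $H_1$ scalar.

Thus some maximal minor of the stacked matrix of $s\mathbf L_*+\mathbf L_\theta$ and $\mathbf L_1$ is a nonzero polynomial. It is homogeneous in $(s,\theta)$, so it stays nonzero at $s=1$. This gives (F2) outside a proper algebraic set.

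Let $\mathcal Z$ be the Zariski closure of the set of complex $\theta$ for which fullness fails. We have shown that it is proper. If $\mathbf L_*=0$, rescaling $\theta$ only rescales $\lambda$ and $u$. Then $\mathcal Z$ is a cone, and it contains no slice $\gamma=\gamma_0\ne0$. If also $H_1=\sum_iX_i$, a shift of $b$ is a shift of $u$. Then $\mathcal Z$ is invariant under such shifts, and it contains no slice with both $\gamma\ne0$ and $b$ fixed.

### 3. Relations among the Eigenvalues

Assume fullness. The space

$$\mathcal R=\Big\{r\in\mathbb Q^n:\sum_jr_j\lambda_j\text{ is constant}\Big\}$$

is $\mathrm{Alt}(n)$-invariant and contains $\mathbf 1=(1,\dots,1)$. It is proper, because the irreducible polynomial $\chi$ has no constant root. The representation $\mathbb Q^n/\mathbb Q\mathbf 1$ is irreducible. For $n\ge4$ this follows from double transitivity, and for $n=3$ from the irreducibility of $x^2+x+1$.

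Therefore $\mathcal R=\mathbb Q\mathbf 1$ and $\kappa=n-1$. In particular, $\lambda_0,\dots,\lambda_n$ are distinct modulo constants.

### 4. Every Measurement Sees Every Mode

The spectral projectors

$$\Pi_j(u)=\prod_{l\ne j}\frac{\mathbf L(u)-\lambda_l}{\lambda_j-\lambda_l}\qquad(0\le j\le n)$$

have rank one. The Galois group permutes those with $j\ge1$ transitively.

**Lemma 4.** *For a full pair, any non-scalar complex matrix $O$, any nonzero complex matrix $\sigma$ and any $j_1,\dots,j_T\ge1$,*

$$\operatorname{Tr}\big[O\,\Pi_{j_T}(u_T)\cdots\Pi_{j_1}(u_1)\sigma\big]\not\equiv0.$$

*Proof.* If $\Pi_j(u)\sigma\equiv0$ for one $j\ge1$, conjugation gives the same for all $j\ge1$. Then $\mathbf L(u)\sigma\equiv0$, contradicting (F2).

Similarly, if the functional $\operatorname{Tr}[O\,\Pi_j(u)\,\cdot\,]$ vanishes identically for one $j\ge1$, it does so for all. The ranges of these projectors span the traceless matrices, so $O$ would be scalar.

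Now choose $u_1,u_2,\dots$ successively so that each partial product applied to $\sigma$ is nonzero. Choose $u_T$ so that the last functional is nonzero too. The last projector has rank one, so the trace is nonzero. ∎

Expanding (1) gives

$$y=\sum_{j_1,\dots,j_T}\operatorname{Tr}\big[O\,\Pi_{j_T}(u_T)\cdots\Pi_{j_1}(u_1)\rho\big]\exp\Big(\Delta t\sum_t\lambda_{j_t}(u_t)\Big).$$

The exponents are distinct modulo constants. By Lemma 4, all terms with every $j_t\ge1$ are present. Differences of their exponents include every $\Delta t(\lambda_j(u_t)-\lambda_l(u_t))$ with $j,l\ge1$. Since $\mathcal R=\mathbb Q\mathbf 1$, these have rational rank $T(n-1)$ modulo constants. Lemma 2 gives $\operatorname{ord}y\ge T(n-1)$, and Theorem 2 gives equality. ∎

## Appendix E: Proof of Theorem 4: Features of a Maximal Reservoir

For $\tau>0$, put $z_j=e^{\tau\lambda_j(u)}$. The product $z_1\cdots z_n$ is a nonzero constant $C$. By Lemma 2 and Appendix D, the $z_j$ have transcendence degree $n-1$ over $\mathbb K$. Their ideal of relations in $\mathbb K[\zeta_1,\dots,\zeta_n]$ is therefore generated by the irreducible polynomial

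$$\zeta_1\cdots\zeta_n-C.\tag{4}$$

### 1. Pauli Features

Take $\tau=\Delta t$. By Lemma 4, for generic $u$ the map

$$\zeta\mapsto\Pi_0(u)\rho+\sum_{j\ge1}\zeta_j\Pi_j(u)\rho$$

is an affine coordinate system on the complex matrices of trace one. Let $\mathcal H_u$ be the hypersurface defined by (4) in these coordinates.

Suppose a nonzero polynomial $F$ on this affine space vanishes on $\mathcal E(u)\rho$ for all $u$. Then it vanishes on $\mathcal H_u$ for all but countably many $u\in\mathcal U$. Its zero set has finitely many irreducible components, so $\mathcal H_u=\mathcal H_{u'}$ for some $u\ne u'$.

The leading forms of the two defining polynomials have the same linear factors. These factors form a basis of left eigenvectors for both $\mathbf L(u)$ and $\mathbf L(u')$ on traceless matrices. So $\mathbf L_0$ and $\mathbf L_1$ are simultaneously diagonal there, and $\chi$ splits over $\mathbb C(u)$. This contradicts (F1) and proves (a).

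### 2. Time Multiplexing

Take $\tau=\Delta t/V$. The features are $c_0+\sum_{j\ge1}c_jz_j^v$, where $c_j=\operatorname{Tr}[O\Pi_j\rho]$ is nonzero for $j\ge1$. Over $\mathbb K$, their differentials are $v\sum_jc_jz_j^v\,dz_j/z_j$. The only linear relation among the $dz_j/z_j$ is that their sum vanishes.

By the Jacobian criterion, it suffices to show that the matrix with rows $(1,\dots,1)$ and $(c_jz_j^v)_j$, $1\le v<n$, is nonsingular. Its determinant, as a polynomial in $\zeta$, is homogeneous. It is nonzero, since at $\zeta_n=0$ it is a nonzero multiple of a Vandermonde determinant. A nonzero homogeneous polynomial is not divisible by (4). This proves (b).

### 3. Separation Rank

Inserting a basis of matrices at the cut gives a decomposition with $4^N$ terms. For the lower bound, fix all inputs except $u_t$ and $u_{t+1}$ at real values. The output becomes $\operatorname{Tr}[O'\mathcal E(u_{t+1})\mathcal E(u_t)\rho']$. Here $O'$ is non-scalar, because the adjoint channels are invertible and fix $I$.

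By Lemmas 2 and 4, $\operatorname{Tr}[A\,\mathcal E(u)\sigma]\not\equiv0$ whenever $A$ is non-scalar and $\sigma\ne0$. Together with $\operatorname{Tr}\rho'=1$, this shows that the matrices $\mathcal E(u)\rho'$ span the whole matrix space. It also shows that the functionals $\operatorname{Tr}[O'\mathcal E(u)\,\cdot\,]$ span its dual. The values of the output on a suitable grid thus form a matrix of rank $4^N$, proving (c).

### 4. Taylor Coefficients

Channels contract the trace norm, and $\Delta t\,\mathbf L_1$ has induced trace norm at most $\Omega$. The Dyson expansion gives $|a_k|\le\|O\|\Omega^k/k!$. This is the open-system form of the band limit in [6].

Continue the identity $y=\sum_jc_je^{\Delta t\lambda_j}$ to large $u$. For some integer $p\ge1$, the algebraic functions $c_j$ and $\lambda_j$ are meromorphic in $u^{-1/p}$ near zero. Since $\mathbf L_1$ is normal, each eigenvalue of $\mathbf L(u)$ is within a bounded distance of the spectrum of $u\mathbf L_1$. Thus

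$$\Delta t\,\lambda_j=-i\omega_ju+O(1),\qquad\omega_j\in\mathbb R,\qquad\max_j\omega_j=\Omega.$$

The terms with $\omega_j=\Omega$ sum to $e^{-i\Omega u}g$, where $g$ is meromorphic in $u^{-1/p}$ near zero. Lemmas 2 and 4 show that $g\not\equiv0$. On the ray $u=ir$ all other terms are exponentially smaller. Hence $|y(ir)|\ge r^{-K}e^{\Omega r}$ for some $K$ and all large $r$.

If $\limsup_k(k!|a_k|)^{1/k}$ were less than $\Omega$, the Taylor series would give $|y(ir)|=O(e^{\Omega'r})$ for some $\Omega'<\Omega$. This contradiction proves (d). ∎
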